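# Natural Policy Gradient for Bayesian Network Policies without Gap or Exploration Assumptions

Claude

*Autonomous unpublished manuscript*

**Keywords:** natural policy gradient, Bayesian network, Markov potential games, semialgebraic geometry

## Summary

Chen, Zhang, Ling & Zhang (henceforth CZLZ) bound the averaged Nash gap of natural policy gradient (NPG) with Bayesian network (BN) policies by $O(1/K)$ in Markov potential games (MPGs). They assume state exploration, a uniform advantage gap, and a uniform floor on action probabilities. We show that the last two assumptions are incompatible, and we prove fast rates without them for every directed acyclic graph (DAG). The inverse gap in their bound is replaced by a constant that depends only on the number of policy parameters.

## Contribution(s)

1. Unregularized BN-NPG has averaged Nash gap $O(1/(K\sqrt{c_K}))$ on any DAG, with no advantage gap. Here $c_K$ is the least probability given to greedy actions. For $D$ parameters the constant is $2^{O(D\log D)}$, and $2^{\Omega(D)}$ is necessary.
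   *Context:* The $O(1/K)$ bounds of Sun et al. (2023) and CZLZ need a gap. The gap-free rate of Zhang et al. (2022), for product policies, is $O(1/\sqrt{c_KK})$.
2. On the complete DAG, the last iterate is $O(1/K)$-optimal, with polynomial constants and none of the three assumptions.
   *Context:* The corresponding bound of CZLZ is averaged, uses all three, and is exponential in the number of agents.
3. The log-barrier algorithm of CZLZ, unchanged, finds an $\epsilon$-Nash policy in $O(\epsilon^{-1}\log(1/\epsilon))$ iterations, uniformly over all MPGs and DAGs of a given size. The dependence on $\epsilon$ is tight up to the logarithm.
   *Context:* The known complexity of log-barrier NPG is $O(\epsilon^{-2})$, for product policies (Zhang et al., 2022).
4. With a small greedy mixing step, BN-NPG has averaged Nash gap $O(1/K)$ on any DAG, with none of the three assumptions and no trajectory-dependent constant.
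   *Context:* This is the rate in the main theorem of CZLZ, made unconditional by modifying the update.

## Abstract

We prove $1/K$-type convergence rates for NPG with BN policies in MPGs, for arbitrary DAGs and without an advantage gap. With a log-barrier or a greedy mixing step, no exploration condition is needed either. The proofs rest on a uniform estimate: the policies whose natural gradient has norm at most $t$ occupy a set of potential values of measure $O(t)$.

## 1 Introduction

Softmax NPG solves a Markov decision process at rate $O(1/K)$ (Agarwal et al., 2021). When several agents update simultaneously in an MPG, the usual ascent argument gives only $O(1/\sqrt K)$, because a step gains roughly the square of the Nash gap. Sun et al. (2023) recover $O(1/K)$ for product policies when each best action is separated from the second best by a margin $\delta$. CZLZ extend their argument to BN policies, assuming also that every action keeps probability at least $\nu$.

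These two hypotheses conflict. A margin drives the probabilities of inferior actions to zero, which the floor forbids (Proposition 1). The log-barrier theorem of CZLZ does not resolve this, since it keeps the margin and its residual does not vanish (Section 4.2).

We obtain fast rates by a different mechanism. The usual argument allows $t^{-2}$ iterations with gradient norm about $t$, since each gains $t^2$ and the potential is bounded. However, the potential is a rational function of bounded degree. Such iterations are therefore confined to a set of potential values of measure $O(t)$, and there are only $O(1/t)$ of them.

Three obstacles have to be overcome. The updates are discrete. The Fisher metric of a BN policy degenerates at rare parent actions. Finally, the barrier of CZLZ is reweighted at every iteration, so the algorithm does not ascend a fixed objective.

## 2 Related work

**Natural policy gradient in potential games.** For product policies, Fox et al. (2022) prove asymptotic convergence. Zhang et al. (2022) give $O(\epsilon^{-2})$ complexities with and without a log-barrier. Sun et al. (2023) obtain $O(\epsilon^{-1})$ under a gap condition. They suggest that the dependence on greedy-action probabilities may not be removable without losing this rate. Corollary 1 shows that the loss in $\epsilon$ is at most logarithmic.

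Recent analyses of simultaneous policy gradient still give $O(\epsilon^{-2})$ (Barakat et al., 2026), and unregularized multiplicative weights can take exponential time (Anagnostides et al., 2026). Coordinated best responses, made one agent at a time, need $O(1/\epsilon)$ rounds (Song et al., 2022). Our subject is simultaneous updates with a constant step size.

**Correlated policies in multi-agent RL.** Chen & Zhang (2023) study ordinary policy gradient with BN policies. CZLZ introduce the two natural gradient updates analyzed here. Sequential policies, which correspond to the complete DAG, are known to permit global optimality (Ye et al., 2023; Zhao et al., 2023).

**Length of gradient trajectories.** D'Acunto & Kurdyka (2021) bound the length of polynomial gradient flows in terms of degree and dimension. They compare a flow with a *talweg*, a curve that minimizes the gradient norm on each level set. Their method also yields a quantitative Sard theorem in the sense of Yomdin (1983). Lemma 4 adapts their idea to the Fisher geometry of BN policies. Josz (2023) derives $o(1/k)$ rates for Euclidean gradient descent from finite length, with constants that depend on the objective.

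## 3 Preliminaries

Consider a finite stochastic game $(n,\mathcal S,\mathcal A,P,\{r_i\},\gamma,\rho)$ with $\mathcal A=\prod_i\mathcal A_i$ and $|\mathcal A_i|\ge2$, and put $m:=\max_i|\mathcal A_i|$. Let $V_i^\pi$ and $Q_i^\pi$ be agent $i$'s discounted value functions. Let $d^\pi_\mu$ be the normalized discounted state visitation from an initial distribution $\mu$.

**Bayesian network policy.** Fix a DAG on $[n]$, indexed topologically, with parent sets $\mathcal P^i$. A BN policy has the form $\pi(a|s)=\prod_i\pi_i(a_i|s,a_{\mathcal P^i})$. It is *positive* if all its local probabilities are positive, as they are under softmax parameterization.

**Definition 1** (Markov potential game). The game is an MPG if there is a reward $\phi:\mathcal S\times\mathcal A\to[0,\phi_{\max}]$, with value functions $\Phi^\pi$ and $Q^\pi_\phi$, such that for all $i$, $s$ and all BN policies on the DAG,
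$$V_i^{\pi_i',\pi_{-i}}(s)-V_i^\pi(s)=\Phi^{\pi_i',\pi_{-i}}(s)-\Phi^\pi(s).$$

**Definition 2** (Gaps). We write
$$\text{NE-gap}(\pi):=\max_{i,\pi_i'}\big[V_i^{\pi_i',\pi_{-i}}(\rho)-V_i^\pi(\rho)\big],\qquad \text{optimality-gap}(\pi):=\max_{\pi^*}\Phi^{\pi^*}(\rho)-\Phi^\pi(\rho).$$

The updates do not depend on $\rho$, so the analysis may use any $\mu$ for which $M:=\sup_\pi\max_s1/d^\pi_\mu(s)$ is finite. The uniform distribution gives $M\le|\mathcal S|/(1-\gamma)$, so no state exploration assumption is needed. When that assumption holds, $\mu=\rho$ gives the constant $M$ of CZLZ. In all cases $M\ge|\mathcal S|$.

**Notations.** Normalize by
$$H:=\frac{\phi_{\max}}{(1-\gamma)^2},\qquad F(\pi):=\frac{\Phi^\pi(\mu)}H\in[0,1],\qquad U^\pi:=\frac{Q^\pi_\phi}{(1-\gamma)H}\in[0,1].$$
The performance difference lemma (Kakade & Langford, 2002) then reads
$$F(\pi')-F(\pi)=\sum_sd_\mu^{\pi'}(s)\,\langle\pi'(\cdot|s)-\pi(\cdot|s),U^\pi(s,\cdot)\rangle.\tag{1}$$

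A *block* is a triple $b=(i,s,a_{\mathcal P^i})$. It has a local policy $\pi_b:=\pi_i(\cdot|s,a_{\mathcal P^i})$ and a weight $w_b:=\Pr_\pi(a_{\mathcal P^i}|s)$. Let $\mathcal B_i(s)$ be agent $i$'s blocks at $s$, and let $\mathcal B(s):=\bigcup_i\mathcal B_i(s)$. For positive $\pi$, define
$$u_b(a):=\mathbb E_\pi[U^\pi\mid s,a_{\mathcal P^i},a_i=a]-\mathbb E_\pi[U^\pi\mid s,a_{\mathcal P^i}],$$
$$\Gamma_i(s):=\sum_{b\in\mathcal B_i(s)}w_b\max_au_b(a),\qquad \Gamma(\pi):=\max_{i,s}\Gamma_i(s)\in[0,1].$$
The vector $u_b$ has mean zero under $\pi_b$, and its entries differ by at most $1$. Agent $i$'s advantage $A_i^\pi(s,a_{\mathcal P^i},a)$ is defined like $u_b(a)$, with $Q_i^\pi$ in place of $U^\pi$. Primes and iteration superscripts indicate the policy at which a quantity is evaluated.

The number of policy parameters is $D:=|\mathcal S|\sum_i|\mathcal A_{\mathcal P^i}||\mathcal A_i|\ge2n|\mathcal S|$. **Throughout, $C$ denotes a number that depends only on $D$ and satisfies $C\le D^{O(D)}$.**

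## 4 Convergence of tabular BN natural policy gradient without an advantage gap

With step size $\eta$, the BN-NPG update of CZLZ multiplies $\pi_b$ by $\exp(\eta A_i^\pi/(1-\gamma))$ and normalizes. The first lemma translates it into our notation.

**Lemma 1.** For positive $\pi$:

(a) $A_i^\pi(s,a_{\mathcal P^i},\cdot)=(1-\gamma)Hu_b$.

(b) The derivative of $F$ in a direction $(v_b)_b$ tangent to the simplices is $\sum_bd^\pi_\mu(s)w_b\langle v_b,u_b\rangle$.

(c) $\text{NE-gap}(\pi)\le H\,\Gamma(\pi)$.

With $\tau:=\eta H$, the update is therefore
$$\pi_b^{k+1}(a)\propto\pi_b^k(a)\exp\big(\tau u_b^k(a)\big).\tag{2}$$

Theorem 1 of CZLZ takes $\tau=1/(2\sqrt n(1+m))$. Besides state exploration, it makes two assumptions.

- **Advantage gap.** For every policy and block, the best advantage exceeds the second best by at least $\delta>0$.
- **Policy exploration.** $\pi_b^k(a)\ge\nu>0$ for all $k,b,a$.

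It bounds the averaged NE-gap by a quantity of order $M\phi_{\max}/(\eta\nu^{\kappa+1}\delta K)$, where $\kappa$ is the maximum in-degree.

**Proposition 1.** No run of (2) with $0<\tau\le1/\sqrt n$ satisfies both assumptions.

We drop the first assumption. In place of $\nu$ we use the BN version of a quantity from Zhang et al. (2022):
$$c_K:=\min_{k<K}\min_b\sum_{a\in\operatorname{argmax}u_b^k}\pi_b^k(a).$$
It is at least any floor $\nu$, and it allows inferior actions to vanish. For example, $\inf_Kc_K>0$ whenever each block eventually has a fixed greedy action, because (2) never lowers a greedy action's probability.

Appendix A contains the analysis. Lemma 3 shows that each step gains the squared natural gradient norm, up to a factor. Lemmas 4 and 5 turn this into a bound on the sum of the *unsquared* norms.

**Theorem 1** (Gap-free convergence of BN-NPG). *Consider any MPG, any DAG and any positive $\pi^0$. Run (2) with $0<\tau\le1/\sqrt n$. For every $K\ge1$,*
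$$\frac1K\sum_{k=0}^{K-1}\text{NE-gap}(\pi^k)\le\frac{CM}{\eta\sqrt{c_K}\,K}.$$
*Moreover, $\sum_{k\ge0}\max_s\|\pi^{k+1}(\cdot|s)-\pi^k(\cdot|s)\|_1\le CM$, so the joint policy always converges.*

**Remark 4.1** (Dependence on $n$ and the DAG). Theorem 1 replaces $\phi_{\max}/(\nu^{\kappa+1}\delta)$ by $C/\sqrt{c_K}$. The constant $C$ does not depend on the rewards or transitions, but it is exponential in $D$. The next result shows that this cannot be avoided.

**Proposition 2.** Let $q\ge2$, $n=4q$, $\phi_{\max}=1$ and $0<\tau\le1/\sqrt n$. There is a one-state cooperative game with two actions per agent such that (2), on the empty DAG and from the uniform policy, keeps all probabilities at least $1/8$ and satisfies
$$\sum_{k\ge0}\text{NE-gap}(\pi^k)\ge 2^{q-6}/\eta.$$
Hence Theorem 1 requires $C\ge2^{D/8-8}$ for $D=8q$.

### 4.1 Last-iterate optimality for fully correlated BN policies

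On the complete DAG, where $\mathcal P^i=\{1,\dots,i-1\}$, the factors $C$, $c_K$ and $M$ all disappear. The proof adapts the single-agent argument of Agarwal et al. (2021), using the sequential advantage decomposition of Kuba et al. (2022).

**Theorem 2.** *On the complete DAG, run (2) from the uniform policy with any $\eta>0$. For every $K\ge1$,*
$$\text{NE-gap}(\pi^K)\le\text{optimality-gap}(\pi^K)\le\frac{\sum_i\log|\mathcal A_i|}{\eta K}+\frac{n\phi_{\max}}{(1-\gamma)^2K}.$$

### 4.2 NPG with log-barrier regularizer at a nearly optimal rate

To remove $c_K$ on a general DAG, we turn to the weighted log-barrier update of CZLZ, their equation (5):
$$\pi_b^{k+1}(a)\propto\pi_b^k(a)\exp\big(\tau f_b^k(a)\big),\qquad f_b(a):=u_b(a)+\frac{\lambda}{\pi_b(a)}-\lambda|\mathcal A_i|.\tag{3}$$
Their regularization parameter equals $H\lambda$. Their bound for (3) assumes the advantage gap and contains a residual $R_\lambda$. Because their floor $\nu_\lambda$ is $O(\lambda)$, the stated formula for $R_\lambda$ grows at least like $1/\lambda$ as $\lambda\to0$.

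In Appendix B, Lemma 6 gives a floor on the probabilities. Lemma 7 shows that (3) ascends one fixed function up to an error $O(\lambda^2\log^2(1/\lambda))$ per step. The level-set argument tolerates an error of this size.

**Theorem 3.** *Consider any MPG and any DAG. Run (3) from the uniform policy with $0<\lambda\le1/m$ and $0<\tau\le1/(8n)$. For all $K\ge1$ and $\epsilon\in(0,1]$,*
$$\frac1K\sum_{k=0}^{K-1}\min\Big\{\frac{\text{NE-gap}(\pi^k)}H,\ \epsilon\Big\}\le\frac{2Mn^2m^2\lambda\log^2(3/\lambda)}{(1-\gamma)^2}+\frac{M}{\tau K}\min\Big\{C\sqrt{\frac\epsilon\lambda},\ \frac5\lambda\Big\}.$$

Since $\text{NE-gap}\le H$, taking $\epsilon=1$ bounds the ordinary average.

**Corollary 1.** Let $\tau=1/(8n)$ and $K\ge m^2$. The constants below depend only on $D$, $\gamma$ and $\phi_{\max}$.

(a) If $\lambda=1/(K\log K)$, then for every $p\in(0,1)$, all but $pK$ of the first $K$ iterates have NE-gap $O(\log K/(p^2K))$. In particular, an $\epsilon$-Nash policy is found in $O(\epsilon^{-1}\log(1/\epsilon))$ iterations.

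(b) If $\lambda=(K\log^2K)^{-2/3}$, the averaged NE-gap is $O((\log K/K)^{2/3})$.

(c) If $\lambda=1/(\sqrt K\log K)$, the averaged NE-gap is $O(\log K/\sqrt K)$. Here the constant is polynomial in $n$, $m$, $|\mathcal S|$, $\phi_{\max}$ and $1/(1-\gamma)$, and does not depend on the DAG.

The proofs bound $\Gamma(\pi^k)$, which is computed from the advantages and parent marginals, so good iterates can be recognized. Appendix B.4 shows that (3) needs $\Omega(1/(\eta\epsilon))$ iterations for every admissible $\lambda$, even with one agent.

## 5 Extension to an unconditional averaged rate

Corollary 1(a) leaves a fraction of the iterates uncontrolled. A conservative policy iteration step (Kakade & Langford, 2002) removes both this exception and the logarithm.

Fix $\beta\in(0,1]$. For $b\in\mathcal B_i(s)$, let $e_b^k$ be the point mass on a maximizer of $u_b^k$. Set
$$\hat\pi_b^k:=(1-\alpha_i^k(s))\pi_b^k+\alpha_i^k(s)e_b^k,\qquad\alpha_i^k(s):=\frac{\beta\,\Gamma_i^k(s)}{2n},\tag{4}$$
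and obtain $\pi^{k+1}$ by applying (2) to $\hat\pi^k$. All agents still move simultaneously, each using its own advantages and parent marginals. An iteration costs two policy evaluations.

**Theorem 4.** *For any MPG, any DAG, any positive $\pi^0$, $0<\tau\le1/\sqrt n$ and $K\ge1$, these iterates satisfy*
$$\frac1K\sum_{k=0}^{K-1}\text{NE-gap}(\pi^k)\le\frac{CM}{\eta\sqrt\beta\,K}.$$
*In particular, $\text{NE-gap}(\pi^k)\to0$.*

## 6 Conclusion

An advantage gap is not needed for $1/K$ rates with BN policies. The log-barrier algorithm has complexity $\tilde O(1/\epsilon)$ in every MPG, and greedy mixing gives an unconditional averaged rate of $O(1/K)$. On general DAGs these rates have constants exponential in the number of parameters. We proved this necessary for the unregularized update.

Our results assume exact advantages and full state observation. We do not settle whether (2) approaches Nash policies on every DAG when $c_K\to0$, or whether the untruncated average for (3) can be $\tilde O(1/K)$.

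## References

A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods: optimality, approximation, and distribution shift. *JMLR*, 2021.

I. Anagnostides, I. Panageas, N. Patris, T. Sandholm. (Doubly) exponential lower bounds for follow the regularized leader in potential games. arXiv:2601.23248, 2026.

A. Barakat, I. Panageas, A. Varvitsiotis. Convex Markov games and beyond. arXiv:2602.12181, 2026.

J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

D. Chen, Q. Zhang. Context-aware Bayesian network actor-critic methods for cooperative multi-agent reinforcement learning. *ICML*, 2023.

D. Chen, Z. Zhang, Y. Ling, Q. Zhang (CZLZ). Natural policy gradient for Bayesian network policies in Markov potential games.

D. D'Acunto, K. Kurdyka. Bounding the length of gradient trajectories. *Ann. Polon. Math.* 127, 2021.

L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

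R. Fox, S. McAleer, W. Overman, I. Panageas. Independent natural policy gradient always converges in Markov potential games. *AISTATS*, 2022.

F. Jarre. On Nesterov's smooth Chebyshev–Rosenbrock function. *Optim. Methods Softw.*, 2013.

C. Josz. Global convergence of the gradient method for functions definable in o-minimal structures. arXiv:2303.03534, 2023.

S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

J. Kuba et al. Trust region policy optimisation in multi-agent reinforcement learning. *ICLR*, 2022.

J. Milnor. On the Betti numbers of real varieties. *Proc. AMS* 15, 1964.

Z. Song, S. Mei, Y. Bai. When can we learn general-sum Markov games with a large number of players sample-efficiently? *ICLR*, 2022.

Y. Sun, T. Liu, R. Zhou, P. R. Kumar, S. Shahrampour. Provably fast convergence of independent natural policy gradient for Markov potential games. *NeurIPS*, 2023.

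J. Ye, C. Li, J. Wang, C. Zhang. Towards global optimality in cooperative MARL with the transformation and distillation framework. arXiv:2207.11143, 2023.

Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.* 264, 1983.

R. Zhang, J. Mei, B. Dai, D. Schuurmans, N. Li. On the global convergence rates of decentralized softmax gradient play in Markov potential games. *NeurIPS*, 2022.

Y. Zhao, Z. Yang, Z. Wang, J. Lee. Local optimization achieves global optimality in multi-agent reinforcement learning. arXiv:2305.04819, 2023.

# Supplementary Materials

## A Proof of Unregularized NPG

Update (2) is the case $\lambda=0$ of (3). For $\lambda\ge0$, define the gradient norm $\sigma_\lambda$ by
$$\sigma_\lambda(\pi)^2:=\sum_bw_b\langle\pi_b,f_b^2\rangle.$$
Write one step as $\pi_b'=\pi_be^{\tau f_b}/Z_b$. Since $\langle\pi_b,f_b\rangle=0$,
$$\log Z_b=\mathrm{KL}(\pi_b\|\pi_b'),\qquad\tau\langle\pi_b'-\pi_b,f_b\rangle=\mathrm{KL}(\pi_b'\|\pi_b)+\log Z_b.\tag{5}$$
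For $|z|\le1$ we have $1+z+z^2/3\le e^z\le1+z+z^2$. For $0\le y\le1/3$ we have $\log(1+y)\ge3y/4$. Hence, whenever $\|\tau f_b\|_\infty\le1$,
$$\tfrac14\tau^2\langle\pi_b,f_b^2\rangle\le\log Z_b\le\tau^2\langle\pi_b,f_b^2\rangle.\tag{6}$$

### A.1 Proof of Lemma 1

*Proof.* Let $\pi'$ differ from $\pi$ only in agent $i$'s policy. The law of $a_{<i}$ is unchanged, as is the conditional law of $a_{>i}$ given $a_{\le i}$. Also, $a_i$ is independent of $a_{<i}$ given $(s,a_{\mathcal P^i})$. The inner product in (1) therefore equals
$$\sum_{b\in\mathcal B_i(s)}w_b\langle\pi_b'-\pi_b,u_b\rangle\le\Gamma_i(s).$$
Using (1) with $\rho$ in place of $\mu$, together with Definition 1, gives (c). Differentiating gives (b).

The same computation shows that $V_i^\pi(\mu)$ has derivative $(1-\gamma)^{-1}d^\pi_\mu(s)w_b\langle v_b,A_i^\pi\rangle$ in agent $i$'s block $b$. By Definition 1 this equals the derivative of $HF$. So $A_i^\pi-(1-\gamma)Hu_b$ is constant in the action. It has mean zero under $\pi_b$, which gives (a). □

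### A.2 Lemma 2

This lemma sharpens the telescoping estimate of Sun et al. (2023) and CZLZ.

**Lemma 2** (Interference between agents). For positive BN policies $\pi,\pi'$ and every $s$,
$$\langle\pi'(\cdot|s)-\pi(\cdot|s),U^\pi(s,\cdot)\rangle\ge\sum_{b\in\mathcal B(s)}w_b'\Big[\langle\pi_b'-\pi_b,u_b\rangle-\sqrt n\,\mathrm{KL}(\pi_b'\|\pi_b)\Big].$$

*Proof.* Fix $s$. For a prefix $a_{<i}$, let $b$ be the block of agent $i$ that it determines, and put
$$\psi_i(a_{<i}):=\sum_{a_i}(\pi_b'-\pi_b)(a_i)\,\mathbb E_\pi[U^\pi\mid a_{\le i}].$$
Replacing the local policies one at a time, in topological order, gives
$$\langle\pi'(\cdot|s)-\pi(\cdot|s),U^\pi(s,\cdot)\rangle=\sum_i\mathbb E_{\pi'}\psi_i.\tag{7}$$
Moreover, $|\psi_i|\le\mathrm{TV}(\pi_b',\pi_b)$ and $\mathbb E_\pi[\psi_i\mid b]=\langle\pi_b'-\pi_b,u_b\rangle$.

Let $p_b$ and $p_b'$ be the laws of $a_{<i}$ given $b$ under $\pi$ and $\pi'$. By Pinsker's inequality,
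$$\big|\mathbb E_{\pi'}[\psi_i\mid b]-\mathbb E_\pi[\psi_i\mid b]\big|\le2\,\mathrm{TV}(\pi_b',\pi_b)\,\mathrm{TV}(p_b',p_b)\le\sqrt{\mathrm{KL}(\pi_b'\|\pi_b)\,\mathrm{KL}(p_b'\|p_b)}.$$
Put $\Lambda_i:=\sum_{b\in\mathcal B_i(s)}w_b'\mathrm{KL}(\pi_b'\|\pi_b)$ and $\Lambda:=\sum_i\Lambda_i$. The chain rule gives
$$\Lambda=\mathrm{KL}(\pi'(\cdot|s)\|\pi(\cdot|s)),\qquad \sum_{b\in\mathcal B_i(s)}w_b'\mathrm{KL}(p_b'\|p_b)\le\Lambda.$$
Two applications of Cauchy–Schwarz bound the total error by $\sum_i\sqrt{\Lambda_i\Lambda}\le\sqrt n\,\Lambda$. □

### A.3 Lemma 3 and proof of Proposition 1

**Lemma 3** (Potential ascent). If $0<\tau\le1/\sqrt n$, one step of (2) satisfies
$$F(\pi')-F(\pi)\ge\frac{\tau e^{-\sqrt n}}{4M}\sigma_0(\pi)^2.$$

*Proof.* By (5) and (6), each bracket in Lemma 2 is at least $\tau^{-1}\log Z_b\ge\frac\tau4\langle\pi_b,u_b^2\rangle$. The entries of $u_b$ differ by at most $1$, so $\pi_b'\ge e^{-\tau}\pi_b$. Hence $w_b'\ge e^{-n\tau}w_b\ge e^{-\sqrt n}w_b$. Now apply (1) with $d_\mu^{\pi'}(s)\ge1/M$. □

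*Proof of Proposition 1.* Under both assumptions, every block at every iteration satisfies
$$\max u_b=\sum_a\pi_b(a)\big(\max u_b-u_b(a)\big)\ge\frac{\nu\delta}{(1-\gamma)H}.$$
The maximizing action has probability at least $\nu$, so $\sigma_0(\pi^k)$ is bounded away from zero. Lemma 3 then gives $F(\pi^k)\to\infty$, contradicting $F\le1$. □

### A.4 Lemma 4

We use four standard facts. The first follows from Milnor (1964, Theorem 3). For the others, see Bochnak et al. (1998) and van den Dries (1998).

- **(S1)** A subset of $\mathbb R^l$ defined by weak polynomial inequalities whose degrees sum to $d$ has at most $(d+2)^l$ connected components.
- **(S2)** If a semialgebraic set has dimension at most $l$, then almost every fiber of a semialgebraic map from it to $\mathbb R^l$ is finite.
- **(S3)** A semialgebraic family of nonempty sets indexed by an interval has a semialgebraic selection. The selection is $C^1$ outside finitely many points.
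- **(S4)** A smooth semialgebraic function on a smooth semialgebraic manifold has finitely many critical values.

Fix $\lambda\ge0$ and $0<\nu<1/m$. Let $X\subset\mathbb R^D$ be the polytope of BN policies whose local probabilities are all at least $\nu$. On the compact interval $J:=F(X)$, define
$$h(y):=\min\{\sigma_\lambda(x):x\in X,\ F(x)=y\},\qquad E_t:=\{y\in J:h(y)\le t\}.$$

**Lemma 4** (Potential values with small gradient). There is a number $N\le D^{O(D)}$, depending only on $D$, such that for all $t\ge0$:

(a) $E_t$ is a union of at most $N$ compact intervals.

(b) Its Lebesgue measure satisfies $|E_t|\le DN\big(2t+\lambda\log(1/\nu)\big)$.

(c) If $\lambda=0$, then $\int_Jdy/h(y)\le2DN$.

*Proof.* **Degrees.** Each $\pi(a|s)$ and each $w_b$ is a polynomial of degree at most $n$ in $x$. Let $P_\pi$ be the state transition matrix. By Cramer's rule, $F$ and $U^\pi$ are ratios of polynomials of degree $O(n|\mathcal S|)$, with denominator $\det(I-\gamma P_\pi)$. Thus $\sigma_\lambda^2$ is a ratio of polynomials of degree $O(D^2)$, with denominator
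$$\det(I-\gamma P_\pi)^2\prod_bw_b\prod_jx_j.$$
These denominators do not vanish on $X$. We use the same formulas to define gradients in $\mathbb R^D$.

The sets whose components we count below lie in dimension $O(D)$. After clearing denominators, each is defined by $O(D)$ weak inequalities of degree $O(D^2)$. By (S1), a single $N\le D^{O(D)}$ bounds all these counts. Since $E_t$ is the image under $F$ of the compact set $\{x\in X:\sigma_\lambda^2\le t^2\}$, part (a) follows.

**A generic perturbation.** Let $B$ be the number of blocks and $\mathbf 1_b\in\mathbb R^D$ the indicator of block $b$. Define
$$Y:=\{(x,\alpha,\theta,\omega)\in X\times\mathbb R\times\mathbb R^B\times\mathbb R^D:\ \omega_j(x_j-\nu)=0\text{ for all }j\},$$
$$\Psi(x,\alpha,\theta,\omega):=\alpha\nabla F(x)+\sum_b\theta_b\mathbf 1_b+\omega-\nabla\sigma_\lambda^2(x).$$
Consider a nonempty relatively open face of $X$ on which exactly the coordinates in a set $I$ equal $\nu$. Since $\nu<1/m$, each block has a coordinate outside $I$, so the face has dimension $D-B-|I|$. Over this face, $(\alpha,\theta,\omega)$ has $1+B+|I|$ free coordinates. Therefore $\dim Y=D+1$.

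Apply (S2) to each map $(\Psi,x_j):Y\to\mathbb R^{D+1}$ and use Fubini's theorem. For every $\varepsilon>0$, we obtain $v\in\mathbb R^D$ with $\|v\|_1\le\varepsilon^2$ such that, for every $j$ and almost every $z$, the fiber $\{\Psi=v,\ x_j=z\}$ is finite. By (S1), each such fiber has at most $N$ points.

**A curve through the level sets.** By (S3), choose a semialgebraic $\xi:J\to X$ such that $\xi(y)$ minimizes $\sigma_\lambda^2(x)+\langle v,x\rangle$ over $\{x\in X:F(x)=y\}$. Since $X\subset[0,1]^D$,
$$\sigma_\lambda(\xi(y))\le h(y)+\varepsilon.$$
By (S4), the restrictions of $F$ to the open faces of $X$ have finitely many critical values, counting values at vertices. For every other $y$, apply the Lagrange multiplier rule on the open face containing $\xi(y)$. It yields a point $(\xi(y),\alpha,\theta,\omega)\in Y$ at which $\Psi=v$.

Distinct values of $y$ give distinct points. So for almost every $z$, the equation $\xi_j(y)=z$ has at most $N$ solutions. The one-dimensional area formula now gives
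$$\int_J\frac{|\dot\xi_j|}{\sqrt{\xi_j}}\,dy\le N\int_\nu^1\frac{dz}{\sqrt z}\le2N,\qquad\int_J\frac{|\dot\xi_j|}{\xi_j}\,dy\le N\log\frac1\nu.\tag{8}$$

**Integration.** Differentiate $F(\xi(y))=y$ using Lemma 1(b). The entries of each $\dot\xi_b$ sum to zero, so for all but finitely many $y$,
$$1=\sum_bd_\mu^{\xi}(s)\,w_b\,\langle\dot\xi_b,\ f_b-\lambda/\xi_b\rangle.$$
We have $d_\mu^\xi(s)\le1$, $w_b\le1$ and $w_b\sqrt{\xi_b(a)}\,|f_b(a)|\le\sigma_\lambda(\xi)$. Consequently,
$$1\le(h(y)+\varepsilon)\sum_j\frac{|\dot\xi_j|}{\sqrt{\xi_j}}+\lambda\sum_j\frac{|\dot\xi_j|}{\xi_j}.$$
For (b), integrate over $E_t$ and use (8). For (c), divide by $h+\varepsilon$, integrate over $J$ and use (8). In both cases, let $\varepsilon\downarrow0$. □

### A.5 Lemma 5

**Lemma 5** (From squared to unsquared gains). Let $0<\chi\le1$. Suppose that positive policies $\pi^k,\hat\pi^k$ and numbers $g_k\ge\sigma_0(\hat\pi^k)$ satisfy, for $k<K$,
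$$F(\pi^k)\le F(\hat\pi^k)\le F(\pi^{k+1}),\qquad F(\pi^{k+1})-F(\pi^k)\ge\chi g_k^2.$$
Then $\sum_{k<K}g_k\le8DN/\chi$.

*Proof.* Apply Lemma 4 with $\lambda=0$ and with $\nu$ so small that $X$ contains all these policies. Recall that $N$ does not depend on $\nu$. The intervals $I_k:=[F(\pi^k),F(\pi^{k+1})]\subset J$ have disjoint interiors. Each contains a point where $h\le g_k$. Discard the indices with $g_k=0$ and split the rest into two groups.

In the first group, $h\le2g_k$ throughout $I_k$. Then $\int_{I_k}dy/h\ge\chi g_k/2$. By Lemma 4(c), this group contributes at most $4DN/\chi$.

In the second group, $h>2g_k$ somewhere in $I_k$. For every $t\in[g_k,2g_k]$, the interval $I_k$ meets both $E_t$ and its complement, so it contains an endpoint of a component of $E_t$. There are at most $2N$ endpoints, and each lies in at most two of the intervals. Thus each $t$ belongs to $[g_k,2g_k]$ for at most $4N$ indices in this group. Every such $t$ is below $\sup h\le\sqrt{n|\mathcal S|}\le D$. Integrating over $t$ bounds the group's contribution by $4DN$. □

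### A.6 Proof of Theorem 1

*Proof.* By Lemma 3, we may apply Lemma 5 with $\hat\pi^k=\pi^k$, $g_k=\sigma_0(\pi^k)$ and $\chi=\tau e^{-\sqrt n}/(4M)$. This gives
$$\sum_{k\ge0}\sigma_0(\pi^k)\le\frac{32e^{\sqrt n}DNM}{\tau}.\tag{9}$$
For $k<K$ we have $\langle\pi_b^k,(u_b^k)^2\rangle\ge c_K(\max u_b^k)^2$. Jensen's inequality gives $\Gamma(\pi^k)\le\sigma_0(\pi^k)/\sqrt{c_K}$. The first claim follows from Lemma 1(c), (9) and $H/\tau=1/\eta$.

By the chain rule, (5) and (6),
$$\mathrm{KL}(\pi^k(\cdot|s)\|\pi^{k+1}(\cdot|s))=\sum_{b\in\mathcal B(s)}w_b^k\log Z_b^k\le\tau^2\sigma_0(\pi^k)^2.$$
Pinsker's inequality and (9) give the second claim. □

### A.7 Proof of Proposition 2

*Proof.* **The game.** We use a variant of Nesterov's Chebyshev–Rosenbrock function (see Jarre, 2013). For $0<\varepsilon\le1$, let
$$G(z):=-\varepsilon z_1^2-\sum_{j<q}(z_{j+1}-2z_j^2+1)^2,\qquad z_j:=8p_j-3.$$
It has degree at most four in each $p_j$. Split the agents into $q$ groups of four, with actions in $\{0,1\}$. In each monomial of $G$, replace $p_j^r$ by the average, over $r$-subsets of group $j$, of the product of their actions. Call the result $\tilde G(a)$.

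Give every agent the reward $\phi=\beta_0+\beta_1\tilde G$. Here $\beta_0$ and $\beta_1>0$ are chosen independently of $\varepsilon$ so that $\phi\in[0,1]$.

By symmetry, the agents of group $j$ always share a probability $p_j$ of playing $1$. Then $\mathbb E\phi=\beta_0+\beta_1G(z)$, and their advantage difference is
$$\Delta_j:=A(1)-A(0)=2\beta_1\,\partial G/\partial z_j.$$
One step adds $\eta\Delta_j/(1-\gamma)$ to the logit of $p_j$. Hence
$$|p_j^{k+1}-p_j^k|\le\frac{\eta|\Delta_j^k|}{4(1-\gamma)}.\tag{10}$$

**The trajectory.** Initially $z^0=(1,\dots,1)$, so Lemma 3 keeps the iterates in $\{G\ge-\varepsilon\}$. On this set, $|z_1|\le1$ and $|z_{j+1}-2z_j^2+1|\le\sqrt\varepsilon$. Let $T_r$ be the Chebyshev polynomial of degree $r$. For small $\varepsilon$,
$$|z_j^k-T_{2^{j-1}}(z_1^k)|\le1/4\quad\text{for all }j,k.$$
In particular, all action probabilities are at least $1/8$.

Lemma 3 also gives $\sigma_0(\pi^k)\to0$, and hence $\nabla G(z^k)\to0$. Solving $\nabla G=0$ from the last coordinate backward shows that the unique critical point has $z_1=0$. Thus $z_1^k$ starts at $1$ and tends to $0$.

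As $\varepsilon\to0$, the gradient of $G$ tends to zero uniformly on $\{G\ge-\varepsilon\}$. By (10), so do the steps. For small $\varepsilon$, the sequence $z_1^k$ therefore passes, in order, as close as we wish to each of the points
$$\cos(r\pi/2^{q-1}),\qquad r=0,\dots,2^{q-2}.$$
At these points $T_{2^{q-1}}=(-1)^r$. So $z_q^k$ crosses between values at least $1/2$ and values at most $-1/2$ at least $2^{q-2}$ times. The total variation of $p_q^k$ is thus at least $2^{q-5}$.

Finally, both actions have probability at least $1/8$, so by (10),
$$\text{NE-gap}(\pi^k)\ge\frac{|\Delta_q^k|}{8(1-\gamma)}\ge\frac{|p_q^{k+1}-p_q^k|}{2\eta}.$$
Summing proves the bound. The claim about $C$ follows from $M=1$, $c_K\ge1/8$ and $D=8q$. □

### A.8 Proof of Theorem 2

*Proof.* Write $b_i=(i,s,a_{<i})$ and $W_b^k:=\mathbb E_{\pi^k}[U^k\mid b]\in[0,1]$. On the complete DAG the advantages telescope:
$$U^k(s,a)-W_{b_i}^k=\sum_{j\ge i}u_{b_j}^k(a_j).\tag{11}$$
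By (5), $\langle\pi_b^{k+1},u_b^k\rangle\ge\tau^{-1}\log Z_b^k\ge0$ for every block. Taking the conditional expectation of (11) under $\pi^{k+1}$ gives
$$\mathbb E_{\pi^{k+1}}[U^k\mid b]-W_b^k\ge\tau^{-1}\log Z_b^k\ge0.$$
Apply this to agent 1's blocks, and use (1) from each initial state. We get $\Phi^{\pi^{k+1}}\ge\Phi^{\pi^k}$ at every state, so $U^{k+1}\ge U^k$. Therefore
$$\tau^{-1}\log Z_b^k\le W_b^{k+1}-W_b^k\quad\text{for every }b.$$

Let $\pi^*$ be optimal, and let $\mathbb E^*$ average over $s\sim d_\rho^{\pi^*}$ and $a\sim\pi^*(\cdot|s)$. By (1), (11) and (2),
$$\frac{\text{optimality-gap}(\pi^k)}H=\mathbb E^*\sum_iu_{b_i}^k(a_i)\le\mathbb E^*\Big[\frac1\tau\log\frac{\pi^{k+1}(a|s)}{\pi^k(a|s)}+\sum_i\big(W_{b_i}^{k+1}-W_{b_i}^k\big)\Big].$$
Summed over $k<K$, the right side is at most $\tau^{-1}\log|\mathcal A|+n$. The optimality gap is nonincreasing, which gives the last-iterate bound. Definition 1 implies that the NE-gap is at most the optimality gap. □

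## B Proof of NPG with Log-Barrier Regularizer

Throughout this appendix, the hypotheses of Theorem 3 hold. Put
$$\zeta:=\frac{\lambda nm\log(3/\lambda)}{1-\gamma},\qquad\chi:=\frac\tau{10M}.$$

### B.1 Lemma 6

Floors of this kind appear in Zhang et al. (2022) and CZLZ. We include a short proof.

**Lemma 6** (Bounded probability). Every iterate of (3) satisfies $\pi_b\ge\lambda/3$, $-2\le f_b\le4$, $\langle\pi_b,f_b^2\rangle\le8$ and $\pi_b'\ge e^{-3\tau}\pi_b$.

*Proof.* The uniform policy satisfies the floor. Whenever the floor holds, $-2\le f_b\le4$. Averaging $(f_b+2)(4-f_b)\ge0$ under $\pi_b$ gives $\langle\pi_b,f_b^2\rangle\le8$. By (6), $\log Z_b\le8\tau^2\le\tau$. Hence
$$\pi_b'(a)\ge\pi_b(a)\,e^{-3\tau+\tau\lambda/\pi_b(a)}\ge(1-3\tau)\pi_b(a)+\tau\lambda\ge\lambda/3.$$
This proves the last claim and completes the induction. □

### B.2 Lemma 7

Define
$$\ell_b:=-\sum_a\log\pi_b(a),\qquad d_b:=d_\mu^\pi(s)w_b,\qquad L(\pi):=F(\pi)-\lambda\sum_bd_b\ell_b.$$
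By Lemma 6, $F-\zeta\le L\le F$ along the iterates.

**Lemma 7** (Approximate ascent). One step of (3) satisfies
$$L(\pi')-L(\pi)\ge\chi\,\sigma_\lambda(\pi)^2-\tau\zeta^2/4.$$

*Proof.* **One block.** Let $r_a:=\log(\pi_b'(a)/\pi_b(a))$. Then
$$\sum_ar_a=\ell_b-\ell_b',\qquad\sum_a\pi_b(a)(e^{r_a}-1-r_a)=\log Z_b.$$
Since $\lambda\le3\pi_b(a)$ and $e^r-1-r\ge0$,
$$\langle\pi_b'-\pi_b,f_b-u_b\rangle=\lambda\sum_a(e^{r_a}-1)\le\lambda(\ell_b-\ell_b')+3\log Z_b.$$
Put $\bar\Lambda:=\sum_sd_\mu^{\pi'}(s)\,\mathrm{KL}(\pi'(\cdot|s)\|\pi(\cdot|s))$. Combining the last display with (1), Lemma 2 and (5) gives
$$F(\pi')-F(\pi)\ge\Big(\frac1\tau-\sqrt n\Big)\bar\Lambda+\Big(\frac1\tau-3\Big)\sum_bd_b'\log Z_b+\lambda\sum_bd_b'(\ell_b'-\ell_b).$$
Since $\tau\le1/(8n)$, this implies
$$L(\pi')-L(\pi)\ge\frac{7\bar\Lambda}{8\tau}+\frac5{8\tau}\sum_bd_b'\log Z_b-\lambda\sum_b(d_b'-d_b)\ell_b.\tag{12}$$

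**Change of the weights.** Regard $(s,a)\mapsto\lambda\sum_i\ell_{(i,s,a_{\mathcal P^i})}$ as a fixed reward. Its action-value function $\tilde Q$ under $\pi$ lies in $[0,\zeta]$. The performance difference lemma for this reward, followed by Pinsker's and Jensen's inequalities, gives
$$\lambda\sum_b(d_b'-d_b)\ell_b=\sum_sd_\mu^{\pi'}(s)\langle\pi'(\cdot|s)-\pi(\cdot|s),\tilde Q(s,\cdot)\rangle\le\zeta\sqrt{\bar\Lambda/2}\le\frac{\bar\Lambda}{2\tau}+\frac{\tau\zeta^2}4.$$

**Combining.** Lemma 6 gives $d_b'\ge e^{-3n\tau}w_b/M\ge2w_b/(3M)$. By (6), the middle term on the right of (12) is at least $\frac{5\tau}{48M}\sigma_\lambda^2\ge\chi\sigma_\lambda^2$. □

### B.3 Proof of Theorem 3

*Proof.* Write $\sigma_k$, $F_k$ and $L_k$ for the values of $\sigma_\lambda$, $F$ and $L$ at $\pi^k$.

**Iterates with small gradient.** Apply Lemma 4 with $\nu=\lambda/3$. For $t\ge\zeta$, let $E_t^+:=E_t+[-t,t]$. Parts (a) and (b) give
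$$|E_t^+|\le3DNt+2Nt\le4DNt.$$
The function $\Theta(y):=|E_t^+\cap(-\infty,y]|$ is nondecreasing and 1-Lipschitz. By Lemma 7,
$$\Theta(L_{k+1})\ge\Theta(L_k+\chi\sigma_k^2)-\tau\zeta^2/4.$$

Lemma 6 gives $\sigma_k^2\le8n|\mathcal S|$, and $\chi\le1/(80n|\mathcal S|)$, so $\chi\sigma_k\le1$. If $\sigma_k\le t$, then $F_k\in E_t$ and
$$[L_k,\ L_k+\chi\sigma_k^2]\subset[F_k-t,\ F_k+t]\subset E_t^+.$$
In that case $\Theta(L_k+\chi\sigma_k^2)=\Theta(L_k)+\chi\sigma_k^2$. For all other $k$ it is at least $\Theta(L_k)$. Summing over $k$,
$$\frac1K\sum_{k<K}\sigma_k^2\,\mathbf 1\{\sigma_k\le t\}\le\frac{4DNt}{\chi K}+\frac52M\zeta^2\qquad(t\ge\zeta).\tag{13}$$

**All iterates.** We use the identity
$$\min(\sigma,t)^2=\int_t^\infty\sigma^2\,\mathbf 1\{\sigma\le t'\}\,\frac{2t^2}{t'^3}\,dt'.$$
Integrating (13) against this kernel gives
$$\frac1K\sum_{k<K}\min(\sigma_k,t)^2\le\frac{8DNt}{\chi K}+\frac52M\zeta^2.\tag{14}$$
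For $0<t<\zeta$ the left side is at most $\zeta^2$, so (14) holds for every $t>0$.

**The Nash gap.** Since $(y+z)^2\ge4yz$ for all real $y,z$, every action satisfies
$$\pi_b(a)f_b(a)^2\ge4\lambda\big(u_b(a)-\lambda m\big).$$
Hence $\Gamma(\pi^k)\le\lambda m+\sigma_k^2/(4\lambda)$. Taking $t=2\sqrt{\lambda\epsilon}$ in (14),
$$\frac1K\sum_{k<K}\min\{\Gamma(\pi^k),\epsilon\}\le\lambda m+\frac{5M\zeta^2}{8\lambda}+\frac{40DNM}{\tau K}\sqrt{\frac\epsilon\lambda}.$$
The first two terms sum to at most $2M\zeta^2/\lambda$, which is the first term in the theorem. Lemma 1(c) gives the bound involving $C$.

For the other bound we may assume $\zeta\le1$, since otherwise $2M\zeta^2/\lambda\ge1$. Summing Lemma 7 and using $L_K-L_0\le2$ gives
$$\frac1K\sum_{k<K}\sigma_k^2\le\frac2{\chi K}+\frac52M\zeta^2.$$
The same estimate for $\Gamma$ now yields the term $5M/(\tau\lambda K)$. □

### B.4 Proof of Corollary 1 and tightness

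*Proof.* Take $\mu$ uniform. For (a), put $\epsilon=R\log K/K$ with $R\ge1$. If $\epsilon>1$, no iterate has NE-gap above $H\epsilon$. Otherwise, by Theorem 3 and Markov's inequality, the fraction of such iterates is
$$O\Big(\frac{\lambda\log^2(3/\lambda)}\epsilon+\frac1{K\sqrt{\lambda\epsilon}}\Big)=O(R^{-1/2}).$$
Choose $R$ to be a sufficiently large multiple of $p^{-2}$. For (b) and (c), take $\epsilon=1$ and use the first and the second term of the minimum, respectively. □

**Tightness.** Take one agent, one state and two actions whose rewards differ by $(1-\gamma)H\Delta$, where $0<\Delta\le1-\gamma$. Under (3), the logit of the better action obeys
$$\theta_{k+1}=\theta_k+\tau\Delta-2\tau\lambda\sinh\theta_k,\qquad\theta_0=0.$$
On $[0,1]$ we have $0\le2\tau\lambda\sinh\theta\le\theta$. By induction, $0\le\theta_k\le k\tau\Delta$ for all $k\le1/(\tau\Delta)$. During these iterations the NE-gap is at least $H\Delta/(1+e)>H\Delta/4$. Taking $\Delta=4\epsilon/H$, for small $\epsilon$, shows that more than $1/(4\eta\epsilon)$ iterations are needed.

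## C Proof for the Extension

### C.1 Proof of Theorem 4

*Proof.* Since $\alpha_i^k(s)\le1/2$, all policies stay positive. Fix $k$ and $s$, write $\alpha_i=\alpha_i^k(s)$, and apply (7) with $\pi=\pi^k$ and $\pi'=\hat\pi^k$. Then $|\psi_i|\le\alpha_i$ and $\mathbb E_\pi\psi_i=\alpha_i\Gamma_i(s)$.

By coupling the agents in order, the laws of $a_{<i}$ under $\pi$ and $\pi'$ differ by at most $\sum_{j<i}\alpha_j$ in total variation. So the right side of (7) is at least
$$\sum_i\alpha_i\Gamma_i(s)-2\sum_{j<i}\alpha_i\alpha_j\ \ge\ \sum_i\big(\alpha_i\Gamma_i(s)-n\alpha_i^2\big)\ \ge\ \frac\beta{4n}\sum_i\Gamma_i(s)^2.$$
By (1),
$$F(\hat\pi^k)-F(\pi^k)\ge\frac{\beta\,\Gamma(\pi^k)^2}{4nM}.$$
Add the gain from Lemma 3 for the step from $\hat\pi^k$ to $\pi^{k+1}$. The hypotheses of Lemma 5 then hold with
$$g_k^2:=\sigma_0(\hat\pi^k)^2+\beta\,\Gamma(\pi^k)^2,\qquad\chi:=\frac{\tau e^{-\sqrt n}}{4nM}.$$
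Lemmas 1(c) and 5 give
$$\sum_{k<K}\text{NE-gap}(\pi^k)\le\frac H{\sqrt\beta}\sum_{k<K}g_k\le\frac{32\,n\,e^{\sqrt n}DNM}{\eta\sqrt\beta}.$$
The right side does not depend on $K$, so the gaps are summable and tend to zero. □
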